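# Exactly $o(\sqrt T)$: Fixed-System Regret for Bandits with Latent Linear Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits whose rewards are bilinear in the action and in the state of a stable linear system driven by the actions. Hwang, Choi, Ann and Oh recently obtained $\widetilde O(\sqrt T)$ regret against the best open-loop sequence. We determine how far this rate can be improved when the system is held fixed and $T$ grows. With finitely many actions one might expect logarithmic regret, as in finite-memory models. We show that the optimal rate is instead exactly $o(\sqrt T)$. For every policy and every $\varphi(T)=o(\sqrt T)$, there is a fixed three-dimensional system with actions in $\{-1,+1\}^3$ on which the regret is not $O(\varphi(T))$. This holds even with known dynamics and only two unknown reward parameters. Conversely, we give an algorithm that uses no system parameters and has regret $o(\sqrt T)$ on every stable system with finitely many actions. On general compact action sets it has regret $O(\sqrt T)$ without logarithmic factors, which is also optimal.

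## 1 Introduction

A recommendation can change the preferences on which later recommendations are judged. Choi et al. [1] model this effect by a latent state that evolves linearly in the actions, with a reward bilinear in action and state. For hypercube actions they obtain $\widetilde O(T^{2/3})$ regret. Hwang et al. [2] improve this to $\widetilde O(\sqrt T)$ by truncating the memory and approximating the benchmark with a cyclic sequence of blocks.

The exponent $1/2$ cannot be improved uniformly over systems, because an adversary who knows $T$ can create a gap of size $T^{-1/2}$. That argument says nothing about a single system observed for a long time. On a fixed finite-armed bandit the regret is logarithmic [3], and the same holds with finitely many actions and finite memory [4]. The reduction in [2] shows that stable dynamics are exponentially close to finite memory. We therefore ask:

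> *With finitely many actions, what is the best regret rate that one algorithm can achieve on every fixed stable system?*

The answer is that $\sqrt T$ can always be beaten, but by no prescribed margin. Our contributions are as follows.

- **A lower bound (Theorem 1).** We construct a two-parameter family on $\{-1,+1\}^3$, the action set of the main experiments in [2], on which no prescribed rate $\varphi(T)=o(\sqrt T)$ is achievable. For example, $\sqrt T/\log\log\log T$ is impossible. In particular, no policy is consistent in the sense of Lai and Robbins.

- **A matching upper bound (Theorem 2).** One algorithm achieves $o(\sqrt T)$ on every fixed system when the action set is finite or a polytope. It is not told the stability parameter, the latent dimension, any norm bound or the noise level. This settles the fixed-system version of the question about parameter-free learning raised in [2].

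- **General action sets (Theorem 2 and Proposition 2).** On any compact action set the same algorithm achieves $O(\sqrt T)$ on every fixed system, removing all logarithmic factors from the rate in [2]. On the Euclidean disc this cannot be improved to $o(\sqrt T)$.

### 1.1 Related Work

**Bandits with memory.** The closest works are [1, 2]. For linear bandits with finite memory, Clerici et al. [5] and Ann et al. [6] analyze block algorithms, and Liu and Jia [7] prove nearly matching minimax bounds. Minimax lower bounds allow the instance to change with $T$. We know of no published fixed-system lower bound for latent linear dynamics, and of no $o(\sqrt T)$ bound covering all systems.

**Rates on fixed instances.** Our order of quantifiers is that of strong minimax bounds [8] and universal learning [9]. We take the phrase "exactly $o(\cdot)$" from Hanneke and Moran [10], who find the rate $o(n^{-1/2})$ in agnostic classification. Kleinberg and Slivkins [11] use nested constructions to prove fixed-instance lower bounds for Lipschitz bandits with uncountably many arms. Our example has eight actions and two unknown numbers.

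**Aperiodic optimal sequences.** Our example builds on the lattice gas with convex repulsion, whose ground states at irrational densities are Sturmian sequences [12, 13]. Sturmian optimizers are also classical in ergodic optimization [14]. We add a threshold decision to this model and show that it creates statistically unresolvable ties in every neighborhood of a set of parameters.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|x\|_V^2=x^\top Vx$. For a probability law $\nu$, we write $\nu F=\int F\,d\nu$ and $\|F\|_\nu=(\nu F^2)^{1/2}$. Constants in $O(\cdot)$, and the meaning of "large $T$", may depend on the system, the noise bounds and the action set. The symbol $C_0$ denotes an absolute constant that may change between lines.

**Problem setup.** We use the model of [1, 2]. In round $t$ the learner plays $u_t\in\mathcal U\subset\mathbb R^p$ and observes $r_t$, where
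$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad r_t=u_t^\top Cx_t+z_t,\qquad x_1=0\in\mathbb R^n.$$
Let $G_h=CA^hB$, $\mu_t=\sum_{s=1}^{t-1}u_t^\top G_{s-1}u_{t-s}$ and $\mathrm{OPT}_T=\max_{u_{1:T}}\sum_{t\le T}\mu_t$. The pseudo-regret and the expected regret are
$$\mathcal R_T=\mathrm{OPT}_T-\sum_{t\le T}\mu_t\ge0,\qquad \mathrm{Reg}_T=\mathrm{OPT}_T-\mathbb E\sum_{t\le T}r_t.$$
A policy may be randomized and may depend on $T$.

**Assumptions.** These are the assumptions of [2].

1. The set $\mathcal U$ is compact and lies in the unit ball.
2. For some $\rho\in(0,1)$ and $M_\rho\ge1$, we have $\|A^h\|\le M_\rho\rho^h$ for all $h\ge0$.
3. Given the past and $u_t$, the noises $z_t$ and $w_t$ are independent, centered and sub-Gaussian with variance proxies $\sigma_z^2$ and $\Sigma_w$.

We put $\sigma^2=\sigma_z^2+\|\Sigma_w\|\,\|C\|^2M_\rho^2/(1-\rho)^2$, the noise scale used in [2].

## 3 Main Results

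### 3.1 Stationary Approximation

A cyclic sequence need not be optimal, so we work with a larger class. A *plan* is a shift-invariant probability law on $\mathcal U^{\mathbb Z}$. The set $\mathcal S$ of plans is convex and weakly compact. Define
$$f(u)=\sum_{s\ge1}u_0^\top G_{s-1}u_{-s},\qquad f^*=\max_{\nu\in\mathcal S}\nu f,\qquad \mathrm{gap}(\nu)=f^*-\nu f.$$
For a function $F$ of a two-sided sequence, $F_t$ denotes its value with the origin moved to time $t$. For a block $U\in\mathcal U^T$, let $\nu_U$ be the law of its cyclic repetition under a uniformly random shift.

**Proposition 1 (Stationary approximation).** *Let $K=\sum_{s\ge1}s\|G_{s-1}\|$. Then $|\mathrm{OPT}_T-Tf^*|\le K$, and $|\mathcal R_T(U)-T\,\mathrm{gap}(\nu_U)|\le2K$ for every $U\in\mathcal U^T$.*

### 3.2 Lower Bound

Let $\mathcal U=\{-1,+1\}^3$ and $w_t=0$, and let the $z_t$ be independent standard Gaussians. Rescaling the actions, $B$ and $C$ restores Assumption 1. With $b=10^{-3}$, consider
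$$A=\begin{bmatrix}0&0&0\\0&a&0\\0&0&-b\end{bmatrix},\quad B=\begin{bmatrix}1&0&0\\a/2&a/2&0\\-b/2&-b/2&0\end{bmatrix},\quad C=\begin{bmatrix}5+\kappa/2&-1/2&0\\\kappa/2&-1/2&0\\-h&0&1\end{bmatrix}.\tag{1}$$
Only $\kappa$ and $h$ are unknown, so the learner can compute the state.

**Theorem 1 (No prescribed rate below $\sqrt T$).** *There is a number $a\in(1/4,1/2)$ with the following property. For every policy and every positive function $\varphi(T)=o(\sqrt T)$, there is a fixed $(\kappa,h)\in[-3,3]^2$ such that, on the system (1),*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\varphi(T)}=\infty.$$
*The same holds for $\mathcal U=[-1,1]^3$.*

The theorem extends to larger $p$ and $n$ by padding with zeros. The number $a$ is obtained from the Baire category theorem. The main step is the following lemma.

**Lemma 1 (Forks).** *There are $a\in(1/4,1/2)$ and a nonempty set $\mathcal K\subset(-3,3)^2$ with the following property. For every open set $O$ meeting $\mathcal K$ there is $c>0$ such that, for infinitely many positive integers $s$, two points of $O\cap\mathcal K$ satisfy*
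$$|\kappa_1-\kappa_2|+|h_1-h_2|\le3b^s,\qquad \mathrm{gap}_1(\nu)+\mathrm{gap}_2(\nu)\ge c\,b^s\quad\text{for all }\nu\in\mathcal S.$$

**Discussion of Theorem 1.** The constant $c$ does not depend on $s$, so one of the two systems has regret of order $\sqrt T$ at $T=b^{-2s}$. Both systems lie in $\mathcal K$, so the argument can be repeated near whichever one defeats the policy. In a finite-armed bandit this repetition is eventually impossible, because a broken tie stays broken under small perturbations.

To see the mechanism, write $u_t=(g_t,g_t',g_t'')$ and set $\xi_t=(1+g_tg_t')/2\in\{0,1\}$ and $e_t=g_tg_t''$. The entry $5$ in $C$ makes it optimal to keep $g_t$ constant. In that case $f=5+\bar f$, where
$$\bar f=\kappa\xi_0-\xi_0\sum_{s\ge1}a^s\xi_{-s}+e_0(y-h),\qquad y=\sum_{s\ge1}(-b)^s\xi_{-s}.\tag{2}$$
For suitable $\kappa$, the optimal $\xi$ follows a cycle of odd period $q$ with rare defects. The value $y$ is then very close to one number $y^*$ for about a $1/q$ fraction of the time. After a defect, $y$ approaches $y^*$ from alternating sides, because the eigenvalue $-b$ is negative.

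We place the two thresholds $h_1,h_2$ at values that $y$ takes on opposite sides of $y^*$. The learner must then guess the sign $e_0$ in a fraction of order $1/q$ of the rounds. The remaining difficulty is that moving $h$ forces a change in $\kappa$, which could reveal the answer. We cancel this change by adjusting the frequency of defects.

For curved action sets, even $o(\sqrt T)$ fails. The next statement is a routine adaptation of the lower bound for linear bandits on the sphere [15], included for comparison.

**Proposition 2.** *Let $\mathcal U$ be the unit disc, with the noise of Theorem 1. There is an absolute constant $c>0$ such that every policy has $\limsup_T\mathrm{Reg}_T/\sqrt T\ge c$ on some fixed system with $n=1$ and $A=0$.*

### 3.3 Algorithm: Plan Elimination

If the convex hull of $\mathcal U$ is a polytope, we first replace $\mathcal U$ by its vertices. This preserves $\mathrm{OPT}_T$, since the total mean reward is affine in each $u_t$.

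**Coordinates.** Fix affinely independent actions $u^0,\dots,u^{p'}$ with the same affine hull as $\mathcal U$. Write $u=u^0+\sum_jv^{(j)}(u^j-u^0)$ and $\bar v=(1,v)$. Then
$$f=\bar v_0^\top\Big(c+\sum_{s\ge1}H_sv_{-s}\Big),\tag{3}$$
where $c$ is a vector and $H_s$ is the image of $G_{s-1}$ under a fixed linear map. We extend the played sequence by $u_t=u^0$ for $t\le0$, so that $f_t=\mu_t+O(\rho^t)$.

**Pilot.** Let $m=\lceil\log^2T\rceil$. A *probe* is a block of $m+1$ actions from $\{u^0,\dots,u^{p'}\}$ in which at most one of the first $m$ differs from $u^0$. Play each probe $\lceil T^{1/3}\rceil$ times and average its final reward.

Up to $O(\rho^m)$, these averages estimate $\bar v(u^i)^\top c$ and $\bar v(u^i)^\top(c+H_sv(u^j))$. The vectors $\bar v(u^i)$ form a basis, so solving gives estimates $\hat c,\hat H_1,\dots,\hat H_m$.

Next find a monic real polynomial $\hat\chi(z)=\sum_i\hat\chi_iz^i$ of least degree $k\le m/2$ such that
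$$\max_i|\hat\chi_i|\le2^k,\qquad\Big\|\sum_{i=0}^k\hat\chi_i\hat H_{s+i}\Big\|\le T^{-1/8}\quad(1\le s\le m/2).$$
If there is none, or if the chosen one has a root of modulus at least $1$, play $u^0$ in all remaining rounds.

**Features.** Let $\hat Q(z)=z^k\hat\chi(1/z)$, and let $\tilde v$ be the causal convolution of $v$ with the Taylor coefficients of $\hat Q^{-8}$. Set
$$\phi_t=\bar v_t\otimes(1,\tilde v_{t-1},\dots,\tilde v_{t-8k})\in\mathbb R^d,\qquad\Gamma(\nu)=\nu(\phi\phi^\top).$$
Let $\theta_0\in\mathbb R^d$ consist of $\hat c$ and the coefficients of $z,\dots,z^{8k}$ in $\hat Q(z)^8\sum_s\hat H_sz^s$.

> **Algorithm 1 (Plan elimination).** Inputs: $T$ and $\mathcal U$.
>
> Run the pilot. Set $\lambda=T^{1/4}$ and $\mathcal S_1=\mathcal S$. Let $N_1$ be the power of two in $[T^{1/3},2T^{1/3})$. For $\tau=1,2,\dots$, stopping at round $T$:
>
> 1. Set $N_\tau=2^{\tau-1}N_1$ and $\gamma_\tau=\sqrt d\,(T/N_\tau)^{1/8}$.
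> 2. Choose $\nu_\tau\in\mathcal S_\tau$ maximizing $\log\det(\lambda I+N_\tau\Gamma(\nu))$.
> 3. Play a block of $N_\tau$ actions minimizing $\|\sum_t\phi_t\phi_t^\top-N_\tau\Gamma(\nu_\tau)\|$. Sums here and in step 4 run over this block.
> 4. Compute $V_\tau=\lambda I+\sum_t\phi_t\phi_t^\top$ and $\hat\theta_\tau=V_\tau^{-1}(\lambda\theta_0+\sum_t\phi_tr_t)$.
> 5. Call $\nu\in\mathcal S_\tau$ a *survivor* if some $\theta'$ with $\|\theta'-\hat\theta_\tau\|_{V_\tau}\le\gamma_\tau$ satisfies $\langle\theta',\nu\phi\rangle\ge\max_{\nu'\in\mathcal S_\tau}\langle\theta',\nu'\phi\rangle-T^{-2/3}$. Let $\mathcal S_{\tau+1}$ be the closed convex hull of the survivors.

Observed rewards are rounded to multiples of $1/T$ before use. There are then countably many histories, so all selections are measurable.

The algorithm combines phased elimination with optimal design [16], confidence levels depending on $T/N_\tau$ [17], and expansions in repeated approximate poles [18]. Like [2], we assume exact optimization and make no claim of computational efficiency.

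### 3.4 Regret Bound

**Theorem 2 (Regret of Algorithm 1).** *On every fixed system satisfying Assumptions 1–3,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T}{\sqrt T}\le C_0(1+\sigma)^8np^2.$$
*If the convex hull of $\mathcal U$ is a polytope, in particular if $\mathcal U$ is finite, then $\mathrm{Reg}_T=o(\sqrt T)$. Both statements also hold for $\mathbb E\mathcal R_T$.*

**Discussion of Theorem 2.** Together with Theorem 1, this identifies the optimal fixed-system rate on hypercubes of dimension at least three. The feature dimension is at most $18np^2$ with high probability, whereas the dimension in [2] is of order $p^2\log T/\log(1/\rho)$.

Theorem 2 is asymptotic and does not replace the uniform finite-horizon bound of [2]. By Lemma 1, the convergence in its second statement cannot be uniform over systems.

### 3.5 Regret Analysis

Call a sequence $(H_s)_{s\ge1}$ *$(k,\bar\rho)$-recurrent* if $\sum_i\chi_iH_{s+i}=0$ for all $s\ge1$, for some monic polynomial $\chi$ of degree $k$ whose roots have modulus at most $\bar\rho$. We fix $\bar\rho=(1+\rho)/2$. Lemmas 2–4 hold for large $T$.

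**Reduction to fixed dimension.** The pilot replaces truncation by a linear model whose dimension does not grow with $T$.

**Lemma 2.** *There is an event $\mathcal G$, determined by the pilot and of probability at least $1-1/T$, on which the following hold. The degree $k$ equals a deterministic $n_0\le n$, and the roots of $\hat\chi$ have modulus at most $\bar\rho$. Moreover, some $\theta$ with $\|\theta\|=O(1)$ satisfies*
$$\sup|f-\langle\theta,\phi\rangle|=O(1/T),\qquad\|\theta-\theta_0\|=O(T^{-1/7}).$$

**Playing and estimating.** Any plan can be imitated by a single block, and the resulting confidence sets need no logarithmic inflation.

**Lemma 3.** *On $\mathcal G$, the minimum in step 3 is $O(\log T)$.*

**Lemma 4.** *Say that a completed block $\tau$ fails if $\|\hat\theta_\tau-\theta\|_{V_\tau}>\gamma_\tau$. The probability that $\mathcal G$ holds and block $\tau$ fails is at most $C_0(1+\sigma)^8N_\tau/T$.*

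**From $O(\sqrt T)$ to $o(\sqrt T)$.** The gap of a survivor $\nu$ is essentially at most $\nu^*F-\nu F$, where $F$ is an estimation error and $\nu^*$ is any optimal plan. Cauchy–Schwarz then gives $O(\sqrt T)$ regret.

To do better, we use that $\nu$ is weakly close to some optimal plan. Ordinary continuity is not enough, because $F$ is controlled only on sequences that the surviving plans play. The next lemma needs no bound on the coefficients of $F$.

**Lemma 5 (Scale-free continuity).** *Let $\mathcal U$ be finite. For every $k$ and $\epsilon>0$ there are $L$ and $\delta>0$ with the following property. Suppose the laws of $u_{1:L}$ under plans $\nu$ and $\nu'$ are within $\delta$ in total variation. Then every $F$ of the form (3) with $(k,\bar\rho)$-recurrent coefficients satisfies*
$$|\nu F-\nu'F|\le\epsilon\,(\|F\|_\nu+\|F\|_{\nu'}).$$

## 4 Conclusion

With finitely many actions, regret $o(\sqrt T)$ is achievable on every fixed stable system, and no prescribed faster rate is. The exponentially small memory tail that a truncation discards therefore separates logarithmic regret from regret arbitrarily close to $\sqrt T$. Our lower bound holds along a subsequence of horizons, as is usual for fixed-instance bounds. We leave open the optimal fixed-system rate for two actions, and whether an efficient algorithm attains Theorem 2.

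## A Proof of Proposition 1

For any two-sided sequence, $\sum_{t=1}^T(f_t-\mu_t)$ consists of the terms $u_t^\top G_{s-1}u_{t-s}$ with $t\le s$. There are at most $s$ such terms at lag $s$, so the sum has absolute value at most $K$.

Applied to the repetition of $U$, this gives $|\sum_t\mu_t-T\nu_Uf|\le K$, and hence $\mathrm{OPT}_T\le Tf^*+K$. Averaged over an optimal plan, it gives $\mathrm{OPT}_T\ge Tf^*-K$. Both claims follow. ∎

## B Proof of Theorem 1

### B.1 Legal words

A *past* is a binary sequence $\omega=(\omega_1,\omega_2,\dots)$, where $\omega_j$ stands for $\xi_{-j}$. Write $S_j=\omega_1+\dots+\omega_j$, $S_0=0$ and $y(\omega)=\sum_j(-b)^j\omega_j$. If two pasts share their first $L$ letters, their values of $y$ differ by at most $2b^{L+1}$.

Fix an irrational $\alpha\in(0,1)$. A finite or infinite word is *$\alpha$-legal* if, for every $j$, any $j$ consecutive letters sum to $\lfloor j\alpha\rfloor$ or $\lfloor j\alpha\rfloor+1$. Equivalently, the numbers $S_j-j\alpha$ differ pairwise by less than $1$. Taking $\psi$ to be their maximum shows that a finite word is legal exactly when
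$$S_j=\lfloor j\alpha+\psi\rfloor\ \text{ for all $j$, for some }\psi\in[0,1).\tag{4}$$
As $\psi$ increases, $(S_1,\dots,S_\ell)$ increases at $\ell$ distinct points. There are therefore exactly $\ell+1$ legal words of length $\ell$.

The *Sturmian law* $\nu_\alpha$ is the law of $\xi_t=\lfloor t\alpha+\psi\rfloor-\lfloor(t-1)\alpha+\psi\rfloor$ for uniform $\psi$. It is stationary with mean $\alpha$. Each of its sequences is legal, and contains every legal finite word because irrational rotations have dense orbits.

For a plan $\nu$, let $\varepsilon_\ell(\nu)$ be the probability that $\omega_{1:\ell}$ is not $\alpha$-legal.

**Lemma 6.** *For $F:\{0,1\}^\ell\to\mathbb R$ there are numbers $c$ and $\lambda=\lambda_\ell(F,\alpha)$ such that $|c|,|\lambda|\le4^\ell\|F\|_\infty$ and, for every plan $\nu$,*
$$|\nu F-c-\lambda\,\nu\xi_0|\le5\cdot4^\ell\|F\|_\infty\,\varepsilon_\ell(\nu).$$
*They are linear in $F$ and depend on $\alpha$ only through $(\lfloor j\alpha\rfloor)_{j\le\ell}$.*

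*Proof.* Consider the equations
$$F(\omega)=c+\lambda\omega_1+J(\omega_{1:\ell-1})-J(\omega_{2:\ell}),$$
one for each legal word of length $\ell$. The unknowns are $c$, $\lambda$ and a function $J$ on the $\ell$ legal words of length $\ell-1$, required to vanish at the lexicographically first one. This is a square system of size $\ell+1$.

The system is nonsingular. Indeed, suppose $F=0$. Integrating against $\nu_{\alpha'}$ for two irrationals $\alpha'$ close to $\alpha$ gives $c=\lambda=0$. Then $J$ is constant along a Sturmian sequence, so $J=0$.

Each row has at most four nonzero entries, all equal to $\pm1$. By Cramer's rule and Hadamard's inequality, every unknown has absolute value at most $(\ell+1)2^\ell\|F\|_\infty\le4^\ell\|F\|_\infty$.

Extend $J$ by zero. The two sides of the equation agree on legal words and differ by at most $5\cdot4^\ell\|F\|_\infty$ elsewhere. The two $J$ terms have equal means by stationarity, which proves the bound. ∎

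### B.2 An optimality certificate

Let $y_\ell=\sum_{j\le\ell}(-b)^j\omega_j$ and $F^h_\ell=|y_\ell-h|-|y_{\ell-1}-h|$. Then
$$|y-h|=|h|+\sum_{\ell\ge1}F_\ell^h,\qquad\|F^h_\ell\|_\infty\le b^\ell,\qquad\|F_\ell^h-F_\ell^{h'}\|_\infty\le2|h-h'|.$$
For $a\in(1/4,1/2)$ put $\beta_\ell=(1-a)^2a^{\ell-1}\ge4^{-\ell}$, and define
$$\Lambda(\alpha,h)=\sum_{\ell\ge1}\lambda_\ell(F_\ell^h,\alpha),\qquad\kappa(a,\alpha,h)=\sum_{\ell\ge1}\ell\beta_\ell\lfloor\ell\alpha\rfloor-\Lambda(\alpha,h).$$
Note that $\Lambda$ does not depend on $a$. Since $\sum_\ell\ell(\ell-1)\beta_\ell=2a/(1-a)\le2$ and $|\Lambda|\le\sum_\ell(4b)^\ell$, we have $|\kappa|\le2.01$.

If $\lfloor j\alpha\rfloor=\lfloor j\alpha'\rfloor$ for $j\le L$ and $|h-h'|\le2b^L$, Lemma 6 gives
$$|\Lambda(\alpha,h)-\Lambda(\alpha',h')|\le4b^L\sum_{\ell\le L}4^\ell+2\sum_{\ell>L}(4b)^\ell\le6(4b)^L.\tag{5}$$

**Lemma 7.** *Let $|h|\le2b$ and $\kappa=\kappa(a,\alpha,h)$. In the system (1), every plan $\nu$ and every $\ell\ge1$ satisfy*
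$$\mathrm{gap}(\nu)\ge\tfrac12\,8^{-\ell}\varepsilon_\ell(\nu)+\nu\big(|y-h|-e_0(y-h)\big).$$

*Proof.* Expanding (1) gives
$$f=g_0g_{-1}(5+\kappa\xi_0-he_0)+\sum_{s\ge1}g_0g_{-s}\,\xi_{-s}\big((-b)^se_0-a^s\xi_0\big).$$
Let $\delta=\nu(g_0\ne g_{-1})$, so that $\nu(g_0\ne g_{-s})\le s\delta$. Comparing with (2),
$$\nu f\le5-10\delta+\nu\bar f+2\delta\Big(|\kappa|+|h|+\sum_ss(a^s+b^s)\Big)\le5+\nu\bar f.\tag{6}$$

Next, $a^s=\sum_{\ell>s}(\ell-s)\beta_\ell$. Stationarity therefore gives $\nu(\xi_0\sum_sa^s\xi_{-s})=\sum_\ell\beta_\ell\,\nu\binom{S_\ell}2$. For integers $S$ and $k$,
$$\binom S2=kS-\binom{k+1}2+\frac{(S-k)(S-k-1)}2.$$
The last term vanishes for $S\in\{k,k+1\}$ and is at least $1$ otherwise. Apply this with $k=\lfloor\ell\alpha\rfloor$, and set
$$\pi_\ell=\nu\big(S_\ell-\lfloor\ell\alpha\rfloor\notin\{0,1\}\big),\qquad\Pi=\sum_\ell\beta_\ell\pi_\ell.$$
For a constant $c_1$ independent of $\nu$, we obtain
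$$\nu\Big(\xi_0\sum_sa^s\xi_{-s}\Big)\ge c_1+(\kappa+\Lambda)\,\nu\xi_0+\Pi.\tag{7}$$

A union bound gives $\varepsilon_\ell\le\ell\sum_{j\le\ell}\pi_j\le\ell\,\Pi/\beta_\ell\le8^\ell\Pi$. Summing Lemma 6 over the functions $F^h_\ell$ and using $5\sum_\ell(32b)^\ell\le1/2$ gives, for a constant $c_2$,
$$\nu|y-h|\le c_2+\Lambda\,\nu\xi_0+\Pi/2.\tag{8}$$
Combining (6)–(8),
$$\nu f\le5-c_1+c_2-\Pi/2-\nu\big(|y-h|-e_0(y-h)\big).$$

Now take $g\equiv1$ and $\xi\sim\nu_\alpha$, and at each time let $e$ be the sign of the current value of $y-h$, with sign $+1$ at zero. Then (6)–(8) are equalities and the last two terms vanish. Thus $f^*=5-c_1+c_2$, and the lemma follows from $\Pi\ge8^{-\ell}\varepsilon_\ell$. ∎

### B.3 Construction of forks

Call $(\alpha,h)$ *live* if $\alpha\in(0,1)$ is irrational and $h=y(\omega)$ for some $\alpha$-legal past $\omega$. Then $|h|\le2b$. Put
$$\mathcal K=\{(\kappa(a,\alpha,h),h):(\alpha,h)\text{ is live}\}.$$

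A *cycle* is a triple $(P,q,i)$ of integers with $q$ an odd prime, $0<P<q$ and $1\le i\le q$. It defines the periodic past $\omega^*$ with partial sums $S_j^*=\lfloor(jP+i-1)/q\rfloor$. Let $y^*=y(\omega^*)$.

A *fork of depth $s$* at this cycle consists of an integer $s\ge4q$ with $q\mid sP+i$ and two irrationals $\eta_1,\eta_2\in(0,1/(3qs))$. Put $s_1=s$ and $s_2=s+q$. For $k=1,2$, let $\alpha_k=P/q+\eta_k$, and let $\omega^k$ be the past with partial sums
$$S_j^k=\big\lfloor(jP+i)/q+(j-s_k)\eta_k\big\rfloor.$$
This has the form (4), so $\omega^k$ is $\alpha_k$-legal. With $h_k=y(\omega^k)$ and $\kappa_k=\kappa(a,\alpha_k,h_k)$, we get two points of $\mathcal K$.

For $0\le j\le3s$, both $j\eta_k$ and $|j-s_k|\eta_k$ are less than $1/q$. Hence, in this range,
$$\lfloor j\alpha_k\rfloor=\lfloor jP/q\rfloor,\qquad S^k_j=S_j^*+\mathbf 1\{j\ge s_k,\ j\equiv s\ (\mathrm{mod}\ q)\}.\tag{9}$$
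Up to lag $3s$, the difference $\omega^k-\omega^*$ is thus $+1$ at lags $s_k,s_k+q,\dots$, is $-1$ at the lags immediately after these, and is zero elsewhere. Summing the geometric series, with $q$ odd,
$$\big|h_k-y^*-D(-b)^{s_k}\big|\le2b^{3s},\qquad D=\frac{1+b}{1+b^q}\in[1,1+b].\tag{10}$$
In particular, $h_1$ and $h_2$ lie on opposite sides of $y^*$, and $|h_1-h_2|\le2b^s$.

**Lemma 8 (Separation).** *For every fork and every plan $\nu$, $\ \mathrm{gap}_1(\nu)+\mathrm{gap}_2(\nu)\ge b^{s+q}/(2q)$.*

*Proof.* Let $E$ be the event that the past shares its first $s+q$ letters with $\omega^*$. On $E$, (10) shows that $y$ lies between $h_1$ and $h_2$, at distance at least $b^{s+q}/2$ from each. Whatever $e_0$ is, on $E$ we have
$$\sum_{k=1,2}\big(|y-h_k|-e_0(y-h_k)\big)\ge b^{s+q}.$$

By (9), $\alpha_1$ and $\alpha_2$ have the same legal words of length $3s$. Write $\varepsilon=\varepsilon_{3s}(\nu)$. By (4), such a word has partial sums $S_j=\lfloor(jP+n_j)/q\rfloor$, where $n_j=\lfloor q(\psi+j\eta_1)\rfloor$.

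The integer $n_j$ changes at most once on $0\le j\le3s$. It is therefore constant on $[0,s+2q]$ or on $[s+2q,2s+4q]$. Among the first $q$ integers of that interval there is a $j_0$ with $j_0P+n_{j_0}\equiv i-1\pmod q$. Then $S_{j_0+j}-S_{j_0}=S_j^*$ for $0\le j\le s+q$.

Thus, whenever $\omega_{1:3s}$ is legal, one of $2q$ specified shifts of $E$ occurs. By stationarity, $\nu(E)\ge(1-\varepsilon)/(2q)$. Lemma 7 now gives
$$\mathrm{gap}_1(\nu)+\mathrm{gap}_2(\nu)\ge8^{-3s}\varepsilon+(1-\varepsilon)\frac{b^{s+q}}{2q}\ge\frac{b^{s+q}}{2q},$$
since $8^{-3}>b$. ∎

Call a fork *masked* for $a$ if $|\kappa_1-\kappa_2|<b^s$.

**Lemma 9 (Masking).** *There is $a\in(1/4,1/2)$ for which every cycle has masked forks of arbitrarily large depth.*

*Proof.* Fix a cycle and an integer $s_0$. The set of $a$ admitting a masked fork of depth at least $s_0$ is open, because $\kappa$ is continuous in $a$. There are countably many such sets. By the Baire category theorem, it suffices to show that each one meets every interval $(a_1,a_2)$ with $1/4<a_1<a_2<1/2$.

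For $0<\eta<1/q$, define
$$\Psi(a,\eta)=\sum_\ell\ell\beta_\ell\big(\lfloor\ell(P/q+\eta)\rfloor-\lfloor\ell P/q\rfloor\big).$$
Then
$$\kappa_1-\kappa_2=\Psi(a,\eta_1)-\Psi(a,\eta_2)-\big[\Lambda(\alpha_1,h_1)-\Lambda(\alpha_2,h_2)\big].\tag{11}$$

Let $\ell_0$ index the first nonzero term of $\Psi$. A nonzero term requires $\ell\eta\ge1/q$, and this condition suffices when $\ell P\equiv-1\pmod q$. So $1/(q\eta)\le\ell_0\le1/(q\eta)+q$. Since $\beta_{\ell_0}\le\Psi\le\sum_{\ell\ge\ell_0}\ell^2\beta_\ell$,
$$\Psi(a,\eta)=a^{(1+o(1))/(q\eta)}\qquad\text{as }\eta\to0.\tag{12}$$

Take a large depth $s$. Let $M$ be the value of the bracket in (11) for one allowed choice of $(\eta_1,\eta_2)$. It does not depend on $a$. By (5) with $L=s$, we have $|M|\le6(4b)^s$. By (9) and (5) with $L=3s$, the bracket is within $12(4b)^{3s}<b^s/2$ of $M$ for every allowed choice.

If $M=0$, take any $a\in(a_1,a_2)$ and take both $\eta_k$ small enough. This gives a masked fork.

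Otherwise fix $a_0\in(a_1,a_2)$, independently of $s$, and choose an irrational $\eta$ with
$$\Big|\frac1{q\eta}-\frac{\log|M|}{\log a_0}\Big|\le1.$$
We have $\log|M|/\log a_0\ge(s\log250-\log6)/\log4$ and $250>4^3$. Hence $\eta<1/(3qs)$ for large $s$, so $\eta$ is allowed. By (12), for large $s$ we also have $\Psi(a_1,\eta)<|M|<\Psi(a_2,\eta)$. Some $a\in(a_1,a_2)$ therefore satisfies $\Psi(a,\eta)=|M|$.

Choose an allowed $\eta'$ with $\Psi(a,\eta')<b^s/2$. Take $(\eta_1,\eta_2)=(\eta,\eta')$ if $M>0$, and $(\eta',\eta)$ if $M<0$. By (11), this fork is masked. ∎

### B.4 Proof of Lemma 1

Fix $a$ from Lemma 9. Suppose $O$ contains the point $(\kappa,h)\in\mathcal K$ arising from $\alpha$ and an $\alpha$-legal past $\omega$ with partial sums $S_j$.

Given $L$, choose an odd prime $q>L$ and $0<P<q$ with $P/q$ so close to $\alpha$ that $\lfloor jP/q\rfloor=\lfloor j\alpha\rfloor$ for $j\le L$. For $1\le j\le L$ the number $jP/q$ is not an integer. Legality of $\omega$ then implies that the numbers $S_j-jP/q$, $0\le j\le L$, differ pairwise by less than $1$. Their maximum has the form $(i-1)/q$ with $1\le i\le q$. Consequently $S_j=\lfloor(jP+i-1)/q\rfloor$ for $j\le L$.

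By (9), in every fork at $(P,q,i)$ the pasts $\omega^k$ share their first $L$ letters with $\omega$, and $\lfloor j\alpha_k\rfloor=\lfloor j\alpha\rfloor$ for $j\le L$. Using (5),
$$|h_k-h|\le2b^{L+1},\qquad|\kappa_k-\kappa|\le\sum_{\ell>L}\ell^2\beta_\ell+6(4b)^L.$$
For large $L$, all forks at this cycle therefore lie in $O$. Lemmas 8 and 9 give the claim with $c=b^q/(2q)$. ∎

### B.5 Proof of Theorem 1

Fix a policy, an integer $j$ and an open set $O$ meeting $\mathcal K$. Take two points from Lemma 1 with $s$ large, and let $T=b^{-2s}$.

The constant $K$ is bounded over the family (1). By Proposition 1, every action sequence has pseudo-regrets satisfying
$$\mathcal R^1_T+\mathcal R^2_T\ge c\sqrt T-O(1)\ge c\sqrt T/2.$$
The left side is affine in each $u_t$, and the benchmarks are attained at vertices. The inequality therefore also holds on $[-1,1]^3$.

The two mean rewards differ by at most $3b^s$ per round, so the Kullback–Leibler divergence between the two histories is at most $9/2$. By Lemma 11, one of the two systems has $\mathrm{Reg}_T\ge ce^{-9/2}\sqrt T/16$. Since $c$ does not depend on $s$, we can choose $s$ so that $T\ge j$ and this bound exceeds $j\varphi(T)$.

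For fixed $T$, the regret is continuous in $(\kappa,h)$. Indeed, the pseudo-regret is Lipschitz uniformly over action sequences, and the law of the history is continuous in total variation by Pinsker's inequality. Hence $\mathrm{Reg}_T>j\varphi(T)$ throughout a closed disc contained in $O$ and centered in $\mathcal K$.

Start with $O=(-3,3)^2$ and repeat for $j=1,2,\dots$, each time using the interior of the previous disc. The closed discs are nested, and any common point satisfies the theorem. ∎

### B.6 Proof of Proposition 2

Let $B^\top=C=\theta$ be a unit vector, so that $\mu_t=\langle\theta,u_t\rangle\langle\theta,u_{t-1}\rangle$ for $t\ge2$ and $\mathrm{OPT}_T=T-1$. With $q_t=1-\langle\theta,u_t\rangle^2$, we have $\mathcal R_T\ge\sum_{t\ge2}(q_t+q_{t-1})/2$.

Rotate $\theta$ by $\eta=T^{-1/4}$ to obtain $\theta'$. Then $q_t+q_t'\ge1-\cos\eta$, so $\mathcal R_T+\mathcal R_T'\ge\sqrt T/6$ for $T\ge2$. Also $|\langle\theta-\theta',u_t\rangle|\le\eta^2+\eta\sqrt{q_t}$, so the divergence is at most $4\eta^4T+4\eta^2\mathrm{Reg}_T(\theta)$.

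Either $\mathrm{Reg}_T(\theta)\ge\sqrt T$, or the divergence is at most $8$. In the second case Lemma 11 gives regret at least $e^{-8}\sqrt T/48$ on one of the two systems. For large $T$ this applies inside any given arc, and nesting arcs as in B.5 completes the proof. ∎

## C Proof of Theorem 2

### C.1 Proof of Lemma 2

The pilot is nonadaptive. By Lemma 12, the noise in each average is sub-Gaussian with proxy at most $\sigma^2T^{-1/3}$. The remaining error is $O(\rho^m+1/T)$. Let $\mathcal G$ be the event that $\hat c$ and all $\hat H_s$ have error at most $T^{-1/7}$. A union bound gives $\mathbb P(\mathcal G)\ge1-1/T$ for large $T$.

Let $\chi$ be the monic polynomial of least degree $n_0$ annihilating $(H_s)_{s\ge1}$. It divides the characteristic polynomial of $A$. Thus $n_0\le n$, its roots have modulus at most $\rho$, and its coefficients have modulus at most $2^{n_0}$. On $\mathcal G$, it passes the pilot's test for large $T$.

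By minimality, the sequences $(H_{s+i})_{s\ge1}$, $0\le i<n_0$, are linearly independent. They are therefore independent on some fixed finite range of $s$. On $\mathcal G$ and for large $T$, this excludes every candidate of degree less than $n_0$. Applied to $\hat\chi-\chi$, it shows that the coefficients of this difference are $O(T^{-1/8})$. The roots of $\hat\chi$ then have modulus at most $\bar\rho$. In particular, the coefficients of $\hat Q^{-8}$ decay geometrically, uniformly on $\mathcal G$.

Let $Q(z)=z^{n_0}\chi(1/z)$ and $H(z)=\sum_{s\ge1}H_sz^s$. Then $QH$ is a polynomial of degree at most $n_0$. Since $Q$ divides $\hat Q^8-(\hat Q-Q)^8$ with a quotient of degree at most $7n_0$,
$$R=\big(\hat Q^8-(\hat Q-Q)^8\big)H$$
is a polynomial of degree at most $8n_0$ with $R(0)=0$. Moreover,
$$H-R/\hat Q^8=H(\hat Q-Q)^8/\hat Q^8,$$
and the norms of the coefficients on the right sum to $O(1/T)$. Let $\theta$ consist of $c$ and the coefficients of $R$. This gives the approximation of $f$. The coefficients of $R-\hat Q^8H$ are $O(1/T)$, which gives the bound on $\theta-\theta_0$. ∎

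### C.2 Proof of Lemma 3

Put $D=d^2+1$ and $N=N_\tau$. For a block $U$, let $\Sigma(U)=\sum_t\phi_t\phi_t^\top$, computed with the constant past $u^0$. By geometric decay, changing the past changes this sum by $O(1)$. Consequently
$$\Sigma(UU')=\Sigma(U)+\Sigma(U')+O(1),\qquad\mathbb E_{\nu_\tau}\Sigma(u_{1:N})=N\Gamma(\nu_\tau)+O(1).$$

We maintain a block $U$ and a nonnegative measure $\pi$ on blocks of length $2^j$. Its mass $|\pi|$ satisfies $|\pi|\le2D$ and $|U|+2^j|\pi|=N$. Initially $U$ is empty and $\pi$ is the law of $u_{1:N}$ under $\nu_\tau$. While $j\ge1$, do the following.

1. By Carathéodory's theorem, reduce the support of $\pi$ to at most $D$ blocks, preserving $|\pi|$ and $\int\Sigma\,d\pi$.
2. Append each supported block to $U$ as many times as the integer part of its weight, and keep only the fractional weights.
3. Replace each remaining block by its two halves, each carrying that block's weight.

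Each iteration preserves the invariants and changes $\Sigma(U)+\int\Sigma\,d\pi$ by $O(1)$. When $j=0$, at most $2D$ positions remain, and we fill them arbitrarily. The total error is $O(\log N)$.

Every block that is started has $N_\tau\le T$, because the pilot and the earlier blocks take at least $N_\tau$ rounds. ∎

### C.3 Proof of Lemma 4

Let the block start at $t_0$. On $\mathcal G$, in the notation of Lemma 12,
$$r_t=\langle\theta,\phi_t\rangle+\epsilon_t+\zeta_t+O(1/T).$$
For any real numbers $a_t$ we have $\|\sum_ta_t\phi_t\|_{V_\tau^{-1}}\le\|a\|$. Also $\phi_t=O(1)$, $V_\tau\succeq\lambda I$ and $\sum_t|\zeta_t|=O(\|\tilde x_{t_0}\|)$. Hence
$$\|\hat\theta_\tau-\theta\|_{V_\tau}\le\sqrt\lambda\,\|\theta_0-\theta\|+O(T^{-1/2})+O(\lambda^{-1/2})\|\tilde x_{t_0}\|+\Big\|V_\tau^{-1/2}\sum_t\phi_t\epsilon_t\Big\|.$$
On $\mathcal G$, the first three terms tend to zero in $L^8$, uniformly in $\tau$.

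Each coordinate of the last vector has the form $\sum_ta_t\epsilon_t$, where $a$ is determined before the block and $\|a\|\le1$. By Lemma 12, the last term has $L^8$ norm at most $C_0\sigma\sqrt d$. Markov's inequality, with $\gamma_\tau^8=d^4T/N_\tau$, completes the proof. ∎

### C.4 Proof of Lemma 5

We first show that a stable recurrent sequence rarely takes values of any given magnitude. The argument is the pigeonhole induction used in Szemerédi's cube lemma.

**Lemma 10.** *For all $k$, $M\ge1$ and $\epsilon>0$ there is $L_0$ with the following property. If $L\ge L_0$ and $(g_t)$ is a complex $(k,\bar\rho)$-recurrent sequence, then $1\le|g_t|\le M$ for at most $\epsilon L$ indices $t\le L$.*

*Proof.* We use induction on $k$. If $k=0$, then $g=0$.

Let $k\ge1$, and suppose that more than $\epsilon L$ indices qualify. Choose $j_0$ with $M\bar\rho^{j_0}\le1/2$. For large $L$, at least $\epsilon^2L^2/3$ pairs of qualifying indices differ by $j_0$ or more. Some difference $j\ge j_0$ therefore occurs at least $\epsilon^2L/3$ times.

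Let $\zeta$ be a root of the annihilating polynomial, and set $g_t'=2(g_{t+j}-\zeta^jg_t)$. Since $z-\zeta$ divides $z^j-\zeta^j$, the sequence $g'$ is $(k-1,\bar\rho)$-recurrent. Whenever both $t$ and $t+j$ qualify, $1\le|g_t'|\le3M$. For large $L$, this contradicts the induction hypothesis for $(k-1,3M,\epsilon^2/4)$. ∎

*Proof of Lemma 5.* The claim is trivial if both norms vanish, so normalize $\|F\|_\nu+\|F\|_{\nu'}=1$. Couple sequences $u\sim\nu$ and $u'\sim\nu'$ so that $u_{1:L}=u'_{1:L}$ with probability at least $1-\delta$. Let $X_t=F_t(u)-F_t(u')$. Then $\mathbb EX_t=\nu F-\nu'F$ and $\mathbb EX_t^2\le1$. With $\eta=\epsilon/3$,
$$|X_t|\le\eta+\eta X_t^2+\eta^{-1}\mathbf 1\{\eta\le|X_t|\le\eta^{-1}\}.$$

On the agreement event, for $1\le t\le L$,
$$X_t=\bar v_t^\top\sum_{j\ge0}H_{t+j}(v_{-j}-v'_{-j}).$$
For each of the $|\mathcal U|$ possible values of $\bar v_t$, the right side with that value held fixed is a $(k,\bar\rho)$-recurrent sequence in $t$. Apply Lemma 10 to these sequences divided by $\eta$. For $L$ large enough, depending only on $k,\bar\rho,\eta$ and $|\mathcal U|$, the indicator equals one for at most $\eta^2L/2$ indices.

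Take $\delta=\eta^2/2$. Averaging over $t\le L$ and taking expectations gives $|\nu F-\nu'F|\le3\eta=\epsilon$. ∎

### C.5 Proof of Theorem 2

Work on $\mathcal G$ with $T$ large. There $d=(p'+1)(1+8n_0p')\le18np^2$.

**Coverage.** Let $W_\tau=\lambda I+N_\tau\Gamma(\nu_\tau)$. First-order optimality in step 2 gives, for all $\nu\in\mathcal S_\tau$,
$$\operatorname{tr}(W_\tau^{-1}\Gamma(\nu))\le\operatorname{tr}(W_\tau^{-1}\Gamma(\nu_\tau))\le d/N_\tau.$$
Lemma 3 and $\lambda=T^{1/4}$ give $V_\tau\succeq W_\tau/2$. Hence, for all $x\in\mathbb R^d$ and $\nu\in\mathcal S_\tau$,
$$\|\langle x,\phi\rangle\|_\nu\le\|x\|_{V_\tau}\sqrt{2d/N_\tau}.\tag{13}$$

**Gaps of survivors.** Suppose none of the blocks $1,\dots,\tau$ fails. By Lemma 2, every optimal plan survives each of them with witness $\theta'=\theta$.

Let $\nu$ survive block $\tau$ with witness $\theta'$, and put $F=\langle\theta-\theta',\phi\rangle$. For every optimal plan $\nu^*$, the survival condition and (13) give
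$$\mathrm{gap}(\nu)\le\nu^*F-\nu F+2T^{-2/3},\qquad\|F\|_\nu+\|F\|_{\nu^*}\le6\gamma_\tau\sqrt{d/N_\tau}.$$
Thus the bound
$$\mathrm{gap}(\nu)\le\Delta_\tau:=6\epsilon\,d\,T^{1/8}N_\tau^{-5/8}+2T^{-2/3}\tag{14}$$
holds with $\epsilon=1$. In particular, $\mathrm{gap}(\nu)=O(T^{-1/12})$ uniformly in $\tau$.

Now let $\mathcal U$ be finite and fix any $\epsilon>0$. The function $F$ has the form (3) with coefficients annihilated by $\hat\chi^8$. Take $L$ and $\delta$ from Lemma 5 with $k=8n_0$. By compactness of $\mathcal S$, every plan with sufficiently small gap has its $L$-step marginal within $\delta$ of that of some optimal plan. Choosing this plan as $\nu^*$ proves (14) with the given $\epsilon$, for all $T$ beyond a deterministic threshold.

In both cases (14) extends to all of $\mathcal S_{\tau+1}$, because the gap is affine and continuous.

**Summation.** The first coordinate of $\phi$ is $1$, so Lemma 3 also controls $\sum_t\phi_t$. Together with Lemma 2, it gives
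$$\sum_{t\in\text{block }\tau}(f^*-f_t)\le N_\tau\,\mathrm{gap}(\nu_\tau)+O(\log T).$$
This remains true if the last block is cut short, since by Appendix A the omitted suffix contributes at least $-2K$.

The sets $\mathcal S_\tau$ are nested. If the first failure occurs in block $\tau\ge2$, all later plans therefore still have gap at most $\Delta_{\tau-1}$. A failure in block 1 has probability $O(T^{-2/3})$ and costs $O(T)$. The pilot, the first block and the complement of $\mathcal G$ together contribute $O(T^{1/3}\log^4T)$.

Using Proposition 1, Lemma 4 and $\sum_\tau N_\tau\le2T$,
$$\mathbb E\mathcal R_T\le\sum_{\tau\ge2}\Big(N_\tau+2T\cdot C_0(1+\sigma)^8\frac{N_\tau}T\Big)\Delta_{\tau-1}+O(T^{1/3}\log^4T).$$
The $N_\tau$ double and are at most $T$, so $\sum_\tau N_\tau^{3/8}\le C_0T^{3/8}$. Therefore
$$\limsup_{T\to\infty}\mathbb E\mathcal R_T/\sqrt T\le C_0\,\epsilon\,(1+\sigma)^8d.$$
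Here $\epsilon=1$ in general, and $\epsilon>0$ is arbitrary when $\mathcal U$ is finite.

Finally, the policy commits to $O(\log T)$ blocks, counting the pilot and the fallback. By Lemma 12, each contributes $O(1)$ to $|\mathbb E\sum_t(r_t-\mu_t)|$. This is the adaptation-gap argument of [2]. Hence $\mathrm{Reg}_T=\mathbb E\mathcal R_T+O(\log T)$. ∎

## D Auxiliary Lemmas

**Lemma 11 (Two-point bound).** *Consider two systems with $w_t=0$ and independent standard Gaussian $z_t$. Suppose $\mathcal R_T^1+\mathcal R_T^2\ge\Delta$ for every action sequence. Then every policy has regret at least $\Delta e^{-\mathrm{KL}}/8$ on one of them, where $\mathrm{KL}=\frac12\mathbb E_1\sum_t(\mu_t^1-\mu_t^2)^2$.*

*Proof.* By the chain rule, $\mathrm{KL}$ is the divergence between the laws of the two histories. Let $E=\{\mathcal R_T^1\ge\Delta/2\}$. The two regrets sum to at least $\frac\Delta2(\mathbb P_1(E)+\mathbb P_2(E^c))$. The Bretagnolle–Huber inequality [16, Theorem 14.2] states that $\mathbb P_1(E)+\mathbb P_2(E^c)\ge e^{-\mathrm{KL}}/2$. ∎

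**Lemma 12 (Noise in a committed block; cf. [2]).** *Suppose that the actions of a block starting at a deterministic round $t_0$, and real numbers $a_t$, are determined before that block. Write $r_t=\mu_t+\epsilon_t+\zeta_t$, where*
$$\epsilon_t=z_t+\sum_{j=t_0}^{t-1}u_t^\top CA^{t-1-j}w_j,\qquad\zeta_t=u_t^\top CA^{t-t_0}\tilde x_{t_0},\qquad\tilde x_{t_0}=\sum_{j=1}^{t_0-1}A^{t_0-1-j}w_j.$$
*Given the history before the block, $\sum_ta_t\epsilon_t$ is centered and sub-Gaussian with proxy $\sigma^2\|a\|^2$. Moreover, $\mathbb E\|\tilde x_{t_0}\|^8=O(1)$ uniformly in $t_0$.*

*Proof.* The coefficient of $w_j$ in $\sum_ta_t\epsilon_t$ has norm at most $\|C\|M_\rho\sum_{t>j}|a_t|\rho^{t-1-j}$. By Young's convolution inequality, the squares of these norms sum to at most $\|C\|^2M_\rho^2\|a\|^2/(1-\rho)^2$. Applying Assumption 3 round by round proves the first claim. In the same way, each coordinate of $\tilde x_{t_0}$ is sub-Gaussian with proxy $\|\Sigma_w\|M_\rho^2/(1-\rho^2)$, which proves the second. ∎
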